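# Discrete-State Diffusion over Large Vocabularies: The Exact Learning Curve and the Price of the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-state diffusion models are trained on sequences of $d$ tokens from a vocabulary of size $S$, using far fewer samples than the $S^d$ possible sequences. For targets with score bounded by $B$, Srikanth, Gaur and Aggarwal state a sample complexity bound whose exponent in $S$ does not grow with $d$. Known minimax rates for this class begin only at $S^d$ samples. We determine the learning curve below that point, for fixed $d,B$ and $S\to\infty$. When $S^k\ll n\ll S^{k+1}$, the minimax KL risk tends to a constant, which we characterize. It equals $d\,c_B/(k+1)$, with $c_B$ explicit, whenever $k+1$ divides $d$. A fixed per-token accuracy therefore costs a power of $S$ that is independent of $d$. The same curve governs model size. We also prove that an analysis based on the Polyak–Łojasiewicz (PL) condition cannot reach this curve. At accuracies for which $\Theta(S)$ samples suffice, every score parametrization has a ratio of gradient variance to PL constant of at least $S^{\Omega(d)}$.

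## 1 Introduction

Score-based diffusion on a discrete state space (Campbell et al., 2022; Lou et al., 2024) is a standard way to generate text and other sequences. Its first convergence guarantees took an accurate score as given (Chen and Ying, 2024; Zhang et al., 2025). Srikanth, Gaur and Aggarwal (2026), henceforth SGA, asked how much data such a score requires. They assume a bounded score, a PL condition, smoothness and bounded gradient variance. For networks of depth $L$ and width $(S-1)d$, they state that $\widetilde O(S^{2L}\epsilon^{-2})$ samples per time step give KL error $\epsilon$, with the other parameters held fixed. They attribute the large power of $S$ to their method of proof.

The dependence on $\epsilon$ has since been settled. Cho and Wu (2026) obtain the rate $\widetilde\Theta(S^d/n)$ once $n$ exceeds a constant multiple of $S^d$. With a large vocabulary, that regime is out of reach even for short sequences. This leaves the following question.

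> *Which power of the vocabulary size is needed to learn a bounded-score distribution to a given KL accuracy, and can training under a PL condition attain it?*

The first half has a simple heuristic answer. With about $S^k$ samples, a learner can afford interactions among $k$ tokens. The score bound gives each token an entropy budget $c_B$. Every interaction that remains unlearned draws on the budgets of at least $k+1$ tokens, so the total loss should be $d\,c_B/(k+1)$.

The difficulty is that a general target has no such decomposition into interactions. For example, its $k$-token marginals can be nearly uniform while its divergence from the uniform law is nearly $d\,c_B$. We obtain a substitute for the decomposition by evaluating the target on hybrids of a test sequence and random reference tokens.

This paper makes three contributions.

- **The exact learning curve.** The minimax risk is asymptotically constant between consecutive integer powers of $S$, and we identify the constants. Only the score bound is assumed.
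- **The price of the PL condition.** Any constant-factor improvement over using no data forces the constants in a PL analysis to be $S^{\Omega(d)}$. Statistical query learners face the same barrier.
- **Model size.** The same curve gives the best error of a model of given description length. In particular, SGA's choice of width and step count leaves an error linear in $d$ when depth and weights are bounded, however much data is available.

## 2 Related Work

### 2.1 Sample complexity of diffusion models

The closest work is Cho and Wu (2026), who study the same class of targets. Their lower bound assumes $n\ge\frac94S^d$. Better rates are known under additional structure. Examples are spectral smoothness (Wakasugi and Suzuki, 2025) and sparse or effectively small support (Blunda et al., 2026; Yoon and Chakraborty, 2026). Kumar and Deb (2026) obtain the rate $\widetilde O(S^k/n)$ when the target is a Markov random field of order $k$. We determine what $S^k$ samples achieve without such an assumption.

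For continuous laws with curvature and covariance bounds, Baliga (2026) finds the trade-off between accuracy and sample size up to constants in the exponent. Plateaus at integer powers of the dimension are familiar from kernel regression (Ghorbani et al., 2021).

### 2.2 Origins of the techniques

The conditional independence argument for exchangeable arrays belongs to the Aldous–Hoover theory (Kallenberg, 2005). Regularization by random reference points appears in Ishigami (2006), and regularization by entropy increments in Tao (2006). Dodos et al. (2021) give quantitative decompositions of finite arrays. We combine these ideas with the counting argument of Shearer's inequality (Chung et al., 1986). The estimator is the progressive mixture of Yang and Barron (1999).

The hard targets for optimization are planted constraint satisfaction problems, whose statistical query hardness is due to Feldman et al. (2018). Our addition is an instance that has bounded score and nearly maximal divergence from uniform. The use of gradients that barely depend on the target follows Shalev-Shwartz et al. (2017).

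**Notation.** We fix $d\ge2$ and $B>1$. The uniform law on $\mathcal X=[S]^d$ is $u$. Two sequences are *neighbors* if they differ in exactly one coordinate. The constant $C$ and the constants in $\lesssim$ depend only on $d$ and $B$, while $C_B$ depends only on $B$. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $e_i$ for the $i$-th unit vector. We set

$$
J=[B^{-d},B^d],\qquad D_I(a\|b)=a\log\frac ab-a+b,
$$

$$
\beta=\frac{B\log B}{B-1},\qquad c_B=\beta-1-\log\beta .
$$

## 3 Preliminaries and Problem Formulation

### 3.1 Forward and reverse processes

The forward process starts from the target $p$ and resamples each token uniformly at rate one. Let $q_t$ be its law at time $t$. The score is $s_t(x)_y=q_t(y)/q_t(x)$ for neighbors $y\sim x$. A positive estimate $\hat s$ has score entropy loss

$$
\mathcal L_p(\hat s)=\frac1S\int_0^T\mathbb E_{x\sim q_t}\sum_{y\sim x}D_I\big(s_t(x)_y\,\|\,\hat s_t(x)_y\big)\,dt .
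$$

The reverse process starts from $u$ and jumps from $x$ to $y$ at rate $\hat s_{T-t}(x)_y/S$. Its final law $p_T$ satisfies the standard bound (Chen and Ying, 2024; Zhang et al., 2025)

$$
D_{\rm KL}(p\|p_T)\le D_{\rm KL}(q_T\|u)+\mathcal L_p(\hat s). \tag{1}
$$

Suppose that $\hat s$ is the score of the forward process $\hat q_t$ started from a positive law $\hat p$. By the forward equation, $-\frac{d}{dt}D_{\rm KL}(q_t\|\hat q_t)$ is the integrand of $\mathcal L_p$. Hence

$$
\mathcal L_p(\hat s)=D_{\rm KL}(p\|\hat p)-D_{\rm KL}(q_T\|\hat q_T). \tag{2}
$$

### 3.2 Problem formulation

Let $\mathcal P_S$ be the class of targets satisfying Assumption 1 below. We study

$$
\mathcal R(n)=\inf_{\hat p}\sup_{p\in\mathcal P_S}\mathbb E\,D_{\rm KL}(p\|\hat p),
\qquad
\mathcal A(n)=\inf_{\log|\mathcal Q|\le n}\ \sup_{p\in\mathcal P_S}\ \min_{q\in\mathcal Q}D_{\rm KL}(p\|q).
$$

In $\mathcal R(n)$, the estimator sees $n$ independent samples from $p$. In $\mathcal A(n)$, the infimum is over finite families of distributions, so $n$ is a description length.

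### 3.3 Exchangeable arrays

The limits of both risks are values of a prediction problem that does not involve $S$. Call a random array $Z=(Z_a)_{a\in\mathbb Z^d}$ with entries in $J$ *admissible* if:

1. its law is unchanged when a separate injection $\mathbb Z\to\mathbb Z$ is applied to each coordinate of the index;
2. $Z_a\le BZ_b$ for all neighbors $a,b$;
3. $\mathbb EZ_a=1$, and $\mathbb EZ_aZ_b=1$ whenever $a,b$ differ in every coordinate.

Let $\mathcal H_k(x)$ be generated by the entries $Z_a$ for which $a$ agrees with $x$ in at most $k$ coordinates. Define

$$
v_k(Z)=\mathbb E\,D_I\big(Z_0\,\|\,\mathbb E[Z_0\mid\mathcal H_k(0)]\big),\qquad V_k=\sup_{Z\text{ admissible}}v_k(Z).
$$

Then $V_0\ge V_1\ge\dots\ge V_d=0$.

## 4 Assumptions

**Assumption 1 (Bounded score).** The target satisfies $p(y)\le Bp(x)$ for all neighbors $x,y$.

This is Assumption 3 of SGA with a closed interval. It implies $S^dp(x)\in J$. Similarly, the marginal on a set $A$ of coordinates has density at most $B^{|A|}$ with respect to the uniform law. Conditioning on the tokens that were never resampled and using convexity gives

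$$
D_{\rm KL}(q_T\|u)\le de^{-T}\log B. \tag{3}
$$

By (1)–(3), the minimax score entropy loss and the minimax KL error of the diffusion sampler are both within $de^{-T}\log B$ of $\mathcal R(n)$.

The next two assumptions are used only in Theorem 2(a). Let $\hat s_\theta$, $\theta\in\Theta\subseteq\mathbb R^P$, be any parametrization of the score. The part of the loss that depends on $\theta$ is linear in $p$, so

$$
\mathcal L_p(\theta)=\mathbb E_{x\sim p}\,\ell(\theta;x)+\mathrm{const}(p).
$$

Here $\ell$ is the denoising loss, which we take to be differentiable in $\theta$.

**Assumption 2 (PL condition).** For all $p\in\mathcal P_S$ and $\theta\in\Theta$,

$$
\tfrac12\|\nabla\mathcal L_p(\theta)\|^2\ge\mu\big(\mathcal L_p(\theta)-\inf\nolimits_\Theta\mathcal L_p\big).
$$

Moreover, $\inf_\Theta\|\nabla\mathcal L_u\|=0$.

**Assumption 3 (Gradient variance).** For all $p\in\mathcal P_S$ and $\theta\in\Theta$,

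$$
\mathbb E_{x\sim p}\|\nabla\ell(\theta;x)-\nabla\mathcal L_p(\theta)\|^2\le\sigma^2 .
$$

These are the conditions of SGA, written for the denoising loss that their training algorithm minimizes. Sampling the time and the noise can only increase the variance. If $K$ time steps have separate parameters and each satisfies the conditions, then their sum satisfies them with $\mu$ and $K\sigma^2$.

The last clause of Assumption 2 says that training can converge on uniform data. It holds if $\hat s\equiv1$ is representable. It also holds if $\Theta=\mathbb R^P$, as one sees by minimizing $\mathcal L_u(\theta)+\eta\sqrt{1+\|\theta\|^2}$ for small $\eta$.

## 5 Theoretical Results

**Theorem 1 (The learning curve).** Let $0\le k\le d$. Then

$$
\Big\lfloor\frac d{k+1}\Big\rfloor c_B\ \le\ V_k\ \le\ \frac{d\,c_B}{k+1}. \tag{4}
$$

There is a function $\omega$, depending only on $d$ and $B$, with $\omega(t)\to0$ as $t\to0$, such that for all $S\ge2$ and $n\ge1$,

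$$
V_k-C\Big(\frac n{S^{k+1}}+\frac1{\sqrt S}\Big)\ \le\ \mathcal R(n)\ \le\ V_k+\omega\Big(\frac{S^k}n\Big). \tag{5}
$$

With $\Gamma=3(d+1)!$, we also have

$$
\mathcal R(n)\le\frac{d\,c_B}{k+1}+C\Big(\frac{S^k}n\Big)^{1/\Gamma}. \tag{6}
$$

Both (5) and (6) hold with $\mathcal A(n)$ in place of $\mathcal R(n)$.

Thus $\mathcal R(n)\to V_k$ throughout the range $S^k\ll n\ll S^{k+1}$. The first plateau is $d\,c_B$, which the uniform law achieves without data. The last nonzero plateau is $c_B$. For $d=12$, sample sizes $S^{1.5}$, $S^{2.5}$ and $S^{3.5}$ give limiting risks of exactly $6c_B$, $4c_B$ and $3c_B$.

**Corollary 1 (Sample complexity).** If $1\le k\le d$ and $V_k<\epsilon<V_{k-1}$, then the least $n$ with $\mathcal R(n)\le\epsilon$ is $\Theta(S^k)$ as $S\to\infty$. In particular, this holds for $\epsilon=\alpha\,d\,c_B$ whenever $\frac1{k+1}<\alpha<\frac1k$ and $d\ge(\frac1k-\alpha)^{-1}$.

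**Corollary 2 (Network size).** Suppose the scores depend on $P$ parameters in a cube of side $S^{O(1)}$, are $S^{O(1)}$-Lipschitz in them in the supremum norm, and $T\le S^{O(1)}$. If $P\log S=o(S^{k+1})$, then

$$
\sup_{p\in\mathcal P_S}\inf_\theta D_{\rm KL}(p\|p_{T,\theta})\ge V_k-o(1).
$$

Corollary 2 covers clipped networks of fixed depth and polynomial width, with bounded weights and a Lipschitz activation. At fixed accuracy, SGA take width $(S-1)d$ and $\widetilde O(S)$ time steps. Even with a separate network at each step, this gives $P=\widetilde O(S^3)$. Some target then has error at least $\lfloor d/4\rfloor c_B-o(1)$ for every choice of weights. Their Lemma 1 asserts zero approximation error at this width, but its construction uses one hidden unit per input point, and there are $S^d$ input points.

We turn to training. A *statistical query* of tolerance $\tau$ is a function $h:\mathcal X\to[-1,1]$, answered by any number within $\tau$ of $\mathbb E_ph$. Tolerance $n^{-1/2}$ corresponds to an average over $n$ samples.

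**Theorem 2 (The price of the PL condition).** There is a constant $C_B$ such that the following holds for $1\le k\le d-1$, with

$$
U_k=d\,c_B-C_B\,k\log(ed/k).
$$

**(a)** Every parametrization that satisfies Assumptions 2 and 3 has

$$
\sup_{p\in\mathcal P_S}\inf_{\theta\in\Theta}\mathcal L_p(\theta)\ \ge\ U_k-de^{-T}\log B-C\Big(\frac{\sigma^2}{\mu S^{k+1}}+\frac1{\sqrt S}\Big).
$$

**(b)** Fix $\gamma,\delta>0$. A learner that makes at most $S^\gamma$ adaptive statistical queries of tolerance $\tau\ge S^{-(k+1)/2+\delta}$ has worst-case expected KL error at least $U_k-o(1)$.

To compare the theorems, fix $\alpha\in(\frac12,1)$ and ask for error $\epsilon=\alpha\,d\,c_B$, with $d$ large. By Corollary 1, $\Theta(S)$ samples are necessary and sufficient.

Now choose $\rho\in(0,1)$ with $C_B\rho\log(e/\rho)\le(1-\alpha)c_B/3$, and suppose that $e^{-T}\log B\le(1-\alpha)c_B/3$. Apply Theorem 2(a) with $k=\lfloor\rho d\rfloor$. A parametrization that reaches loss $\epsilon$ on every target must have

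$$
\sigma^2/\mu=\Omega(S^{\rho d}).
$$

For a $\kappa$-smooth loss, the SGD recursion used by SGA gives a sample bound of order $\kappa\sigma^2/(\mu^2\epsilon)$, up to logarithms. This is at least $\sigma^2/(\mu\epsilon)$. The constants absorbed in their $O(\cdot)$ notation must therefore carry a power of $S$ that is linear in $d$, while the optimal power is one.

Linear growth is the right order. For $T=\infty$, take the scores of $q_\theta(x)\propto e^{\theta_x}$ with $\|\theta\|_\infty\le d\log B$. By (2), the loss is $D_{\rm KL}(p\|q_\theta)$. Its minimum is zero and its gradient is $q_\theta-p$, so the assumptions hold with $\sigma^2=1$ and $1/\mu\lesssim S^d$.

## 6 Proofs of Theorems 1 and 2

We state four lemmas, which are proved in Appendix B, and deduce the theorems from them. The main inequality behind Lemma 1 is Lemma 8 in Appendix A.

**Lemma 1 (Approximation Error).** Let $0\le k\le d$. There are numbers $V_{k,M}$, $M=1,2,\dots$, independent of $S$, with

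$$
V_{k,M}\le\frac{d\,c_B}{k+1}+\frac CM,\qquad\lim_{M\to\infty}V_{k,M}=V_k .
$$

For each $S$ and $M$, there is a family $\mathcal Q$ of positive distributions such that

$$
\log|\mathcal Q|\le C_0M^{\Gamma-1}S^k,\qquad \sup_{p\in\mathcal P_S}\min_{q\in\mathcal Q}D_{\rm KL}(p\|q)\le V_{k,M},
$$

where $C_0$ depends only on $d$ and $B$.

**Lemma 2 (Statistical Error; Yang and Barron, 1999).** For every finite family $\mathcal Q$ of positive distributions, there is an estimator such that, for all $p$,

$$
\mathbb E\,D_{\rm KL}(p\|\hat p)\le\min_{q\in\mathcal Q}D_{\rm KL}(p\|q)+\frac{\log|\mathcal Q|}{n+1}.
$$

For the lower bounds, an admissible array defines a random target in $\mathcal P_S$:

$$
p_Z(x)=\frac{Z_x}{S^d\bar Z},\qquad \bar Z=S^{-d}\sum_{x\in\mathcal X}Z_x .
$$

**Lemma 3 (Hardness of Learning).** Let $0\le k\le d-1$ and let $Z$ be admissible. If $\hat p$ is a function of a random variable $Y$ with finitely many values, then

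$$
\mathbb E\,D_{\rm KL}(p_Z\|\hat p)\ge v_k(Z)-C\Big(\frac{I(Y;Z)}{S^{k+1}}+\frac1{\sqrt S}\Big).
$$

Moreover, some admissible array has $v_k(Z)=\lfloor d/(k+1)\rfloor c_B$.

**Lemma 4 (Hardness of Optimization).** For $1\le k\le d-1$, there is an admissible array with the following properties.

1. $\mathbb E\,D_I(Z_0\|1)\ge U_k$.
2. For every $h:\mathcal X\to\mathbb R^P$, we have $\mathbb E\|\mathbb E_{p_Z}h-\mathbb E_uh\|^2\lesssim S^{-k-1}\,\mathbb E_u\|h-\mathbb E_uh\|^2$.
3. For every $h:\mathcal X\to[-1,1]$ and $r\ge2$, we have $\|\mathbb E_{p_Z}h-\mathbb E_uh\|_{L^r}\lesssim r^{d/2}S^{-(k+1)/2}$.

**Proof of Theorem 1.** Lemmas 1 and 3, together with $V_d=0$, give (4).

For the upper bounds, put $M=\lfloor(n/(C_0S^k))^{1/\Gamma}\rfloor$. If $M\ge1$, the family in Lemma 1 has $\log|\mathcal Q|\le n/M$. By Lemma 2, both risks are then at most $V_{k,M}+1/M$. If $M=0$, the uniform law has error at most $d\log B$. This proves (6) and the upper bound in (5).

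The lower bound is trivial for $k=d$. Otherwise, apply Lemma 3 and take the supremum over $Z$. For $\mathcal R(n)$, condition on the estimator's internal randomness and let $Y$ be the sample. Then

$$
I(Y;Z)\le n\,\mathbb E\,D_{\rm KL}(p_Z\|u)\le nd\log B.
$$

For $\mathcal A(n)$, let $Y$ be the member of $\mathcal Q$ closest to $p_Z$. Then $I(Y;Z)\le\log|\mathcal Q|\le n$. ∎

Corollary 1 follows from (5), applied at $k$ and at $k-1$, and from $\lfloor d/k\rfloor>d/k-1$. Corollary 2 is proved in Appendix C.

**Proof of Theorem 2.** Take $Z$ from Lemma 4. Since $\mathbb EZ_x=1$, every constant $g\in J$ satisfies $\mathbb E D_I(Z_x\|g)\ge\mathbb ED_I(Z_x\|1)\ge U_k$. By the clipping bound in Lemma 7, every fixed law $q$ therefore satisfies

$$
\mathbb E\,D_{\rm KL}(p_Z\|q)\ge U_k-CS^{-1/2}. \tag{7}
$$

(a) Choose $\theta\in\Theta$ with $\|\nabla\mathcal L_u(\theta)\|\le\eta$. This choice does not depend on $Z$. By (1), (3) and (7),

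$$
\mathbb E\,\mathcal L_{p_Z}(\theta)\ge U_k-de^{-T}\log B-CS^{-1/2}.
$$

Apply part 2 of Lemma 4 to $h=\nabla\ell(\theta;\cdot)$, and Assumption 3 to $p=u$. This gives

$$
\mathbb E\|\nabla\mathcal L_{p_Z}(\theta)\|^2\le2\eta^2+C\sigma^2S^{-k-1}.
$$

Assumption 2 says that $\inf_\Theta\mathcal L_{p_Z}\ge\mathcal L_{p_Z}(\theta)-\|\nabla\mathcal L_{p_Z}(\theta)\|^2/(2\mu)$. Take expectations and let $\eta\to0$.

(b) Use the oracle that answers $\mathbb E_uh$ whenever this is valid, and $\mathbb E_ph$ otherwise. Fix the learner's randomness and run it on the answers $\mathbb E_uh$. This determines at most $S^\gamma$ queries and an output $q$, none of which depend on $Z$.

Fix $r\ge2$ with $\delta r>\gamma$. By part 3 of Lemma 4 and Markov's inequality, all these answers are valid for $p_Z$ except with probability $O(S^{\gamma-\delta r})$. When they are valid, the learner outputs $q$. The lower bound in Lemma 7 is a uniformly bounded random variable, so discarding the exceptional event costs only $o(1)$ in (7). ∎

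## 7 Conclusion

For bounded-score targets over a large vocabulary, the optimal error falls only when the sample size or model size passes an integer power of $S$. A fixed per-token accuracy needs a power that is independent of the sequence length. PL analyses and statistical query learners need a power that is linear in it.

These results describe the limit $S\to\infty$. The constants grow quickly with $d$, and the optimal estimator is not efficient. We have not determined the behavior at $n\asymp S^k$, or a closed form for $V_k$ when $k+1$ does not divide $d$. In that case, (4) locates $V_k$ to within $c_B$.

# Supplementary Material

## A Supplementary Lemmas

The function $D_I$ is jointly convex, is Lipschitz on $J^2$, and satisfies $D_I(a\|b)\le(a-b)^2/b$. Lemmas 5 and 6 are standard.

**Lemma 5 (Prediction).** Let $\psi$ be a $J$-valued function of a random variable $X$, and let $\mathcal F$ be a $\sigma$-field.

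(i) For every $\mathcal F$-measurable $g$ with values in $J$,

$$
\mathbb ED_I(\psi\|g)=\mathbb ED_I\big(\psi\,\|\,\mathbb E[\psi|\mathcal F]\big)+\mathbb ED_I\big(\mathbb E[\psi|\mathcal F]\,\|\,g\big).
$$

In particular, the conditional mean is the best predictor.

(ii) For every random variable $Y$,

$$
\mathbb E\big(\mathbb E[\psi|\mathcal F,Y]-\mathbb E[\psi|\mathcal F]\big)^2\lesssim I(X;Y\mid\mathcal F).
$$

*Proof.* Part (i) follows by expanding $D_I$. Part (ii) is Pinsker's inequality for the conditional laws of $X$. ∎

**Lemma 6 (Entropy budget of one token).** If $Y\in[\lambda,B\lambda]$ for a constant $\lambda>0$, then $\mathbb ED_I(Y\|\mathbb EY)\le c_B\,\mathbb EY$. Equality holds for some $Y$ supported on the two endpoints.

*Proof.* By homogeneity, take $\lambda=1$. Convexity gives $y\log y\le\beta(y-1)$ on $[1,B]$, with equality at the endpoints. With $t=\mathbb EY$, we obtain

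$$
\mathbb ED_I(Y\|t)/t\le\beta(1-1/t)-\log t.
$$

The right side is maximized at $t=\beta\in(1,B)$, where it equals $c_B$. ∎

**Lemma 7 (Clipping).** Let $Z$ be admissible and let $q$ be a law on $\mathcal X$. Let $g_x$ be the point of $J$ nearest to $S^dq(x)$. Then

$$
D_{\rm KL}(p_Z\|q)\ge S^{-d}\sum_xD_I(Z_x\|g_x)-C|\bar Z-1|,\qquad \mathbb E|\bar Z-1|\lesssim S^{-1/2}.
$$

*Proof.* The divergence equals $S^{-d}\sum_xD_I(Z_x/\bar Z\,\|\,S^dq(x))$. Since $Z_x/\bar Z\in J$, clipping the second argument cannot increase a term. The Lipschitz property then gives the first claim. At most a fraction $d/S$ of the pairs $(x,y)$ agree in some coordinate, and all other pairs are uncorrelated. Hence $\mathbb E(\bar Z-1)^2\lesssim1/S$. ∎

We now define the numbers in Lemma 1. Given an integer $M\ge1$, round each entry down to

$$
\tilde Z_a=B^{\lfloor M\log_BZ_a\rfloor/M}.
$$

The rounded entries lie on a grid of $2dM+1$ points in $J$. They satisfy $|\tilde Z_a-Z_a|\lesssim1/M$, and $\tilde Z_a\le B\tilde Z_b$ still holds for neighbors.

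Let $\mathcal N_m$ be the set of indices in $\{0,\dots,m\}^d$ with at most $k$ zeros. With $m=2dM^{3\cdot d!}$, define

$$
V_{k,M}=\sup_{Z\text{ admissible}}\mathbb E\,D_I\big(Z_0\,\|\,\mathbb E[Z_0\mid\tilde Z_{\mathcal N_m}]\big).
$$

By Lemma 5(i), $V_{k,M}\ge V_k$.

**Lemma 8 (A Shearer inequality for exchangeable arrays).** We have $V_{k,M}\le\dfrac{d\,c_B}{k+1}+\dfrac CM$.

*Proof.* Fix an admissible array $Z$.

**Step 1 (Nested windows).** For positive integers $r=(r_1,\dots,r_d)$, put $w_j=r_{j+1}+\dots+r_d$ for $0\le j\le d$. For $A\subseteq[d]$, define the window

$$
W_A(r)=\big(\tilde Z_a:\ a_i=0\text{ for }i\in A,\ \ 1\le a_i\le w_{|A|}\text{ for }i\notin A\big).
$$

For a family $\mathcal U$ of sets, write $W_{\mathcal U}=(W_A)_{A\in\mathcal U}$.

For nonempty $A$, let $\mathcal D_A$ be the family of proper subsets of $A$. Let $\mathcal D_A^+\supseteq\mathcal D_A$ be the family of all sets that do not contain $A$. We claim that some $r$, with $w_0\le m$ and $w_{d-1}\ge M$, satisfies

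$$
\iota_A:=H(W_A\mid W_{\mathcal D_A})-H(W_A\mid W_{\mathcal D_A^+})\lesssim M^{-2}\quad\text{for all nonempty }A. \tag{8}
$$

Let $j=|A|$ and $h_A(r)=H(W_A\mid W_{\mathcal D_A})$. Replacing $r$ by $r+e_j$ increases $w_0,\dots,w_{j-1}$ by one and leaves $W_A$ unchanged.

In every coordinate outside $A$, apply the injection that sends $0$ to $w_j+1$, sends $t$ to $t+1$ for $t>w_j$, and fixes all other integers. This fixes the indices of $W_A$. Consider an index of $W_{A'}(r)$ with $A'\in\mathcal D_A^+$. Its image has zero set $A''=A'\cap A$, which is a proper subset of $A$. The nonzero entries of the image are at most

$$
\max(w_{|A'|},w_j)+1\le w_{|A''|}+1.
$$

The image is therefore an index of $W_{A''}(r+e_j)$. By invariance, $H(W_A\mid W_{\mathcal D_A^+}(r))\ge h_A(r+e_j)$. Hence

$$
0\le\iota_A(r)\le h_A(r)-h_A(r+e_j).
$$

Choose the $r_j$ independently and uniformly from $\{R_j,\dots,2R_j-1\}$, where $R_j=M^{3(d-j+1)!}$. The bound telescopes in $r_j$. The window $W_A$ has at most $(2dR_{j+1})^{d-j}$ entries, so

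$$
\mathbb E_r\,\iota_A\le\frac{(2dR_{j+1})^{d-j}\log(2dM+1)}{R_j}\lesssim M^{-3(d-j)!}\log(2dM+1)\lesssim M^{-2}.
$$

Sum over $A$, and fix an $r$ for which the sum is at most its mean. Every possible $r$ has $w_0\le2dR_1=m$ and $w_{d-1}\ge M$. This proves the claim.

**Step 2 (Increasing returns).** For a family $\mathcal U$, put

$$
g_{\mathcal U}=\mathbb E[Z_0\mid W_{\mathcal U}],\qquad \Delta(A\mid\mathcal U)=\mathbb E\,D_I\big(g_{\mathcal U\cup\{A\}}\,\|\,g_{\mathcal U}\big)\ge0 .
$$

By Lemma 5(i), $\Delta(A\mid\mathcal U)$ is the decrease in prediction error when $W_A$ is revealed. We show that

$$
\Delta(A\mid\mathcal V)\ge\Delta(A\mid\mathcal U)-C/M\qquad\text{if }\ \mathcal D_A\subseteq\mathcal U\subseteq\mathcal V\subseteq\mathcal D_A^+. \tag{9}
$$

Let $g'=\mathbb E[g_{\mathcal V}\mid W_{\mathcal U},W_A]$. Joint convexity and the conditional Jensen inequality give

$$
\Delta(A\mid\mathcal V)\ge\mathbb ED_I(g_{\mathcal U\cup\{A\}}\|g').
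$$

We have $\mathbb E[g_{\mathcal V}\mid W_{\mathcal U}]=g_{\mathcal U}$ and $I(W_{\mathcal V};W_A\mid W_{\mathcal U})\le\iota_A$. Lemma 5(ii) and (8) therefore give $\mathbb E|g'-g_{\mathcal U}|\lesssim1/M$. Since $D_I$ is Lipschitz on $J^2$, (9) follows.

**Step 3 (The budget of a coordinate).** Let $\mathcal O_i$ be the family of sets that omit $i$. Put

$$
\lambda=\min_{1\le t\le w_{d-1}}\tilde Z_{te_i},
$$

which is a function of $W_{[d]\setminus\{i\}}$. We always have $\tilde Z_0\le B\lambda$. By exchangeability, $\mathbb P(\tilde Z_0<\lambda)\le1/(w_{d-1}+1)$.

Thus $Y=\max(\tilde Z_0,\lambda)$ lies in $[\lambda,B\lambda]\cap J$, and $\mathbb E|Y-Z_0|\lesssim1/M$. Apply Lemma 6 conditionally on $W_{\mathcal O_i}$ and use $\mathbb EZ_0=1$. This gives

$$
\mathbb E\,D_I(Z_0\|g_{\mathcal O_i})\le c_B+C/M. \tag{10}
$$

**Step 4 (Counting).** List the subsets of $[d]$ in order of nondecreasing size. Let $\mathcal U_A$ be the family of sets listed before $A$, and put $\Delta_A=\Delta(A\mid\mathcal U_A)$.

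Fix $i$. Starting from $W_{\mathcal O_i}$, reveal the windows $W_A$ with $i\in A$ in the listed order. For each such $A$,

$$
\mathcal D_A\subseteq\mathcal U_A\subseteq\mathcal U_A\cup\mathcal O_i\subseteq\mathcal D_A^+.
$$

The total decrease in prediction error is at most the initial error. By (9) and (10),

$$
\sum_{A\ni i}\Delta_A\le\sum_{A\ni i}\Delta(A\mid\mathcal U_A\cup\mathcal O_i)+\frac CM\le c_B+\frac CM .
$$

Summing over $i$ gives

$$
(k+1)\sum_{|A|>k}\Delta_A\le\sum_A|A|\,\Delta_A\le d\,c_B+\frac CM.
$$

Once all windows are revealed, the prediction error is at most $C/M$, because $W_{[d]}=\tilde Z_0$. Given only the windows with $|A|\le k$, the error is therefore at most $\sum_{|A|>k}\Delta_A+C/M$. Those windows are part of $\tilde Z_{\mathcal N_m}$, which completes the proof. ∎

## B Intermediate Lemmas

### B.1 Bounding the approximation error (Lemma 1)

The bound on $V_{k,M}$ is Lemma 8.

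**Convergence to $V_k$.** Take $M_j\to\infty$ and admissible arrays $Z^j$ whose prediction errors at resolution $M_j$ tend to $\limsup_MV_{k,M}$. Admissible laws form a closed set of laws on the compact space $J^{\mathbb Z^d}$. After passing to a subsequence, $Z^j$ converges in law to an admissible array $Z$.

Apply a bijection $\mathbb Z\to\{0,1,\dots\}$ that fixes $0$ in every coordinate. This shows that $v_k(Z)$ is also the error of predicting $Z_0$ from the entries indexed by $\bigcup_m\mathcal N_m$. Let $\eta>0$. By martingale convergence and the density of continuous functions in $L^1$, there are $m_0$ and a continuous $J$-valued function $\phi$ with

$$
\mathbb ED_I\big(Z_0\,\|\,\phi(Z_{\mathcal N_{m_0}})\big)\le V_k+\eta .
$$

By uniform continuity and convergence in law, $\mathbb ED_I(Z^j_0\|\phi(\tilde Z^j_{\mathcal N_{m_0}}))$ tends to the left side. Hence $\limsup_MV_{k,M}\le V_k+\eta$. Since $V_{k,M}\ge V_k$, the limit is $V_k$.

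**One predictor for all arrays.** Fix $M$. Consider the $J$-valued functions $\phi$ on the finite set of possible values of $\tilde Z_{\mathcal N_m}$. They form a compact convex set, and the admissible laws form a convex set. The loss $\mathbb ED_I(Z_0\|\phi(\tilde Z_{\mathcal N_m}))$ is continuous and convex in $\phi$, and affine in the law.

Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the minimum and the supremum. A single $\phi$ therefore has loss at most $V_{k,M}$ on every admissible array.

**The family $\mathcal Q$.** For $a\in\mathcal N_m$, let $A(a)$ be its set of zero coordinates. Choose a table $t_a$ that maps $[S]^{A(a)}$ to the rounding grid. Each choice of tables defines

$$
g(x)=\phi\big((t_a(x_{A(a)}))_{a\in\mathcal N_m}\big),\qquad q(x)=\frac{g(x)}{\sum_yg(y)}.
$$

Let $\mathcal Q$ be the set of all these laws. Since $|A(a)|\le k$,

$$
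\log|\mathcal Q|\le(m+1)^dS^k\log(2dM+1)\lesssim M^{3d\cdot d!+1}S^k\le M^{\Gamma-1}S^k.
$$

Given $p\in\mathcal P_S$, put $F=S^dp$. Draw independent uniform tokens $y_{i,j}\in[S]$ for $i\in[d]$ and $j\in\mathbb Z$. The array

$$
Z_a=F(y_{1,a_1},\dots,y_{d,a_d})
$$

is admissible. Fix the tokens with $j\ne0$ so that the conditional expected loss of $\phi$ is at most $V_{k,M}$.

The test sequence $x=(y_{1,0},\dots,y_{d,0})$ is still uniform, and each $\tilde Z_a$ is now a function of $x_{A(a)}$. Take these functions as the tables. Using $\log z\le z-1$, we obtain

$$
D_{\rm KL}(p\|q)=\mathbb E_u\Big[F\log\frac Fg\Big]+\log\mathbb E_ug\le\mathbb E_uD_I(F\|g)\le V_{k,M}.\qquad∎
$$

### B.2 Bounding the statistical error (Lemma 2)

Put the uniform prior on $\mathcal Q$. Let $\hat p_j$ be the posterior predictive law after $j$ samples, and let $\hat p$ be the average of $\hat p_0,\dots,\hat p_n$. Convexity and the chain rule give

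$$
(n+1)\,\mathbb ED_{\rm KL}(p\|\hat p)\le D_{\rm KL}\Big(p^{\otimes(n+1)}\,\Big\|\,\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}q^{\otimes(n+1)}\Big).
$$

Keeping only the best term of the mixture proves the lemma. ∎

### B.3 Hardness of learning (Lemma 3)

Let $\mathcal G$ be generated by the entries $Z_a$ for which at most $k$ coordinates of $a$ lie in $[S]$. Fix $x\in\mathcal X$. Then $\mathcal G\subseteq\mathcal H_k(x)$.

In coordinate $i$, apply an injection that fixes $x_i$ and sends every other integer outside $[S]$. This fixes $Z_x$ and sends the generators of $\mathcal H_k(x)$ to generators of $\mathcal G$. For every bounded $\psi$, invariance gives

$$
\big\|\mathbb E[\psi(Z_x)\mid\mathcal H_k(x)]\big\|_2\le\big\|\mathbb E[\psi(Z_x)\mid\mathcal G]\big\|_2 .
$$

The second conditional expectation is an orthogonal projection of the first, so they are equal. Thus $Z_x$ is independent of $\mathcal H_k(x)$ given $\mathcal G$. In particular, its prediction error given $\mathcal G$ is $v_k(Z)$.

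Choose a maximal set $\mathcal C\subseteq\mathcal X$ whose distinct members agree in at most $k$ coordinates. Each member excludes at most $\binom d{k+1}S^{d-k-1}$ sequences, so $|\mathcal C|\gtrsim S^{k+1}$. The entries $(Z_x)_{x\in\mathcal C}$ are independent given $\mathcal G$. Therefore

$$
\sum_{x\in\mathcal C}I(Z_x;Y\mid\mathcal G)\le I(Z_{\mathcal C};Y\mid\mathcal G)\le I(Z;Y).
$$

The same holds for every translate of $\mathcal C$ modulo $S$. Averaging over translates gives

$$
S^{-d}\sum_{x\in\mathcal X}I(Z_x;Y\mid\mathcal G)\lesssim\frac{I(Z;Y)}{S^{k+1}} .
$$

Let $g_x$ be the clipped value of $S^d\hat p(x)$. It is a function of $Y$. Both parts of Lemma 5, together with $D_I(a\|b)\le(a-b)^2/b$, give

$$
\mathbb ED_I(Z_x\|g_x)\ge\mathbb ED_I\big(Z_x\,\|\,\mathbb E[Z_x\mid\mathcal G,Y]\big)\ge v_k(Z)-C\,I(Z_x;Y\mid\mathcal G).
$$

Average over $x$ and apply Lemma 7. This proves the first claim.

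For the second claim, take $\lfloor d/(k+1)\rfloor$ disjoint blocks $A_j\subseteq[d]$ of size $k+1$. For each $j$ and each $b\in\mathbb Z^{A_j}$, let $\zeta^j_b$ be an independent copy of the extremal variable in Lemma 6, scaled to have mean one. The array

$$
Z_a=\prod_j\zeta^j_{a_{A_j}}
$$

is admissible. An index with at most $k$ zeros cannot vanish on a whole block, so $Z_0$ is independent of $\mathcal H_k(0)$. Hence $v_k(Z)=\mathbb EZ_0\log Z_0=\lfloor d/(k+1)\rfloor c_B$. ∎

*Remark.* Disjoint blocks are not always optimal. Let $d=3$ and $k=1$. Attach an independent Bernoulli$(3/4)$ bit to every possible value of each pair of coordinates, so that each index $a$ sees three bits. Let $f_a=1$ if all three are one, $f_a=-1$ if all three are zero, and $f_a=0$ otherwise.

Neighbors share a bit, so $Z_a=B^{f_a}/\mathbb EB^{f_a}$ is admissible. Also, $Z_0$ is independent of $\mathcal H_1(0)$. As $B\downarrow1$, we have $v_1(Z)\sim\frac{279}{2048}\log^2B$, whereas $c_B\sim\frac18\log^2B$. Thus $V_1>c_B$ for $B$ near one.

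### B.4 Hardness of optimization (Lemma 4)

Choose a prime $\nu\in(d/k,\,2d/k]$. Round the two probabilities of the extremal variable in Lemma 6 to multiples of $1/\nu$, and rescale it to have mean one. This gives $f:\mathbb F_\nu\to(0,\infty)$ with

$$
\mathbb Ef=1,\qquad\max f\le B\min f,\qquad\mathbb Ef\log f\ge c_B-C_B/\nu .
$$

The last bound holds because the entropy is a Lipschitz function of the rounded probability.

Next, greedily choose $b_1,\dots,b_d\in\mathbb F_\nu^t$ so that any $k$ of them are linearly independent. At each step, at most $\nu^{k-1}(ed/k)^k$ vectors are forbidden. The construction therefore succeeds for some $t$ with $\nu^t\le(ed\nu/k)^k$. Define

$$
G(z)=\nu^{-t}\sum_{w\in\mathbb F_\nu^t}\ \prod_{i=1}^df\big(z_i-\langle b_i,w\rangle\big),\qquad z\in\mathbb F_\nu^d .
$$

The function $G$ takes values in $J$, has mean one, and has neighboring ratios at most $B$. For uniform $w$, any $k$ of the values $\langle b_i,w\rangle$ are independent and uniform. Hence averaging $G$ over all but at most $k$ coordinates gives the constant one.

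Let $\xi_i(j)$, for $i\in[d]$ and $j\in\mathbb Z$, be independent uniform labels in $\mathbb F_\nu$. The array

$$
Z_a=G\big(\xi_1(a_1),\dots,\xi_d(a_d)\big)
$$

is admissible.

**Part 1.** Write $\mathbb EG\log G$ as an average over $w$. In the term for $w$, bound the $G$ inside the logarithm from below by its own $w$-th summand. This gives

$$
\mathbb ED_I(Z_0\|1)=\mathbb EG\log G\ge d\,\mathbb Ef\log f-t\log\nu\ge d\,c_B-C_Bk-k\log\frac{2ed^2}{k^2}.
$$

After enlarging $C_B$, the right side is at least $U_k$.

**Part 2.** Subtract a constant so that $\mathbb E_uh=0$. Then

$$
\mathbb E_{p_Z}h=\Xi/\bar Z,\qquad \Xi=S^{-d}\sum_x(Z_x-1)h(x),
$$

and $\bar Z\ge B^{-d}$.

Suppose that $x$ and $y$ agree in at most $k$ coordinates. Given their shared labels, $Z_x$ and $Z_y$ are independent and have mean one, so they are uncorrelated. For each $x$, only a fraction at most $\binom d{k+1}S^{-k-1}$ of the sequences $y$ agree with it in more than $k$ coordinates. Using $2|\langle h(x),h(y)\rangle|\le\|h(x)\|^2+\|h(y)\|^2$, we obtain

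$$
\mathbb E\|\Xi\|^2\le B^{2d}\binom d{k+1}S^{-k-1}\,\mathbb E_u\|h\|^2 .
$$

**Part 3.** For scalar $h$, the variable $\Xi$ is a sum of functions that each depend on $d$ of the independent labels. For such a sum, with labels uniform on $\nu$ points, hypercontractivity gives $\|\Xi\|_r\le(r\nu)^{d/2}\|\Xi\|_2$ (O'Donnell, 2014, Theorem 10.21). Since $\nu\le2d$, the claim follows from the bound in part 2. ∎

## C Network Size (Corollary 2)

Suppose two scores differ by at most $\eta$ everywhere. At any state, the jump rates of their reverse processes then differ by at most $d\eta$ in total. Coupling the processes shows that their output laws are within $dT\eta$ in total variation.

Hence there is a grid of $\exp(O(P\log S))$ parameters such that every $\theta$ has a grid point $\theta'$ with

$$
\max_x|p_{T,\theta}(x)-p_{T,\theta'}(x)|\le S^{-d-1}.
$$

Put $q_{\theta'}=(1-1/S)\,p_{T,\theta'}+u/S$. Then $q_{\theta'}\ge(1-1/S)\,p_{T,\theta}$ pointwise, so

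$$
D_{\rm KL}(p\|q_{\theta'})\le D_{\rm KL}(p\|p_{T,\theta})+\log\frac S{S-1}.
$$

The laws $q_{\theta'}$ form a family with $\log|\mathcal Q|=O(P\log S)=o(S^{k+1})$. The lower bound on $\mathcal A$ in Theorem 1 completes the proof. ∎
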